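# Exact Lipschitz Constants of the Matrix Absolute Value and of the Projection onto Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the best constant in Davies' theorem on the Lipschitz continuity of the absolute value $|X|=(X^*X)^{1/2}$ in the Schatten $p$-norm. For $1<p<\infty$ and $p^*=\max\{p,p/(p-1)\}$, the least constant valid for matrices of all orders is $\csc(\pi/2p^*)$. This extends the Araki-Yamagami inequality from $p=2$ to every $p$. In the operator norm, the best constant for matrices of order $n$ is $\frac1n\sum_{j=1}^n\cot\frac{(2j-1)\pi}{4n}$. The least constants valid in the spectral $p$-norm of all Euclidean Jordan algebras are $\cot(\pi/2p^*)$ for the absolute value, and $\csc(\pi/p)$ for the projection onto the symmetric cone and for each of its Chen-Mangasarian smoothings. As an application, we find the sharp rank-independent threshold in a $p$-norm contraction condition for unique solvability of symmetric cone complementarity problems.

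**Keywords:** Matrix absolute value; Symmetric cone; Metric projection; Natural residual function; Smoothing function; Schatten norm.

**AMS Subject Classification:** 15A60, 47A30, 47B10, 90C33

**Abbreviated Title:** Lipschitz Constants of the Absolute Value

## 1 Introduction

Let $\mathcal J$ be a Euclidean Jordan algebra with symmetric cone $K$, and let $F:\mathcal J\to\mathcal J$ be continuously differentiable. The symmetric cone complementarity problem (SCCP) asks for $x,y\in\mathcal J$ with

$$x\in K,\qquad y=F(x)\in K,\qquad \langle x,y\rangle=0. \tag{1.1}$$

Newton-type methods for (1.1) are commonly built on the natural residual

$$\Phi_{NR}(x,y)=x-P_K(x-y)=\tfrac12\big(x+y-|x-y|\big), \tag{1.2}$$

where $P_K$ is the metric projection onto $K$ and $|z|=2P_K(z)-z$. In the analysis of Kong, Sun and Xiu [15], the Newton systems are solvable for (strongly) monotone $F$ because the generalized Jacobians of $P_K$ and of its smoothings lie between $0$ and $I$. This amounts to the nonexpansiveness of $|\cdot|$ in the Euclidean norm. On the nonnegative orthant the same holds in every $p$-norm. On the semidefinite cone it does not, and we ask for the exact constants.

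The question has a long history in operator theory. Kato [14] showed that $X\mapsto|X|$ has no dimension-free Lipschitz constant in the operator norm, and Mathias [20] gave upper and lower bounds for matrices of order $n$. Araki and Yamagami [1] found the best constant $\sqrt2$ in the Hilbert-Schmidt norm. Davies [6] proved that a dimension-free constant exists in the Schatten $p$-norm for $1<p<\infty$. His argument, and those in [7, 17], connect the problem with triangular truncation. Potapov and Sukochev [22] extended the Hermitian case to all Lipschitz functions, and the order of growth in $p$ was determined in [4]. As far as we know, the exact constant in Davies' theorem was available only for $p=2$.

For $1<p<\infty$, put $p'=p/(p-1)$, $p^*=\max\{p,p'\}$ and

$$a_p=\csc\frac{\pi}{2p^*},\qquad b_p=\cot\frac{\pi}{2p^*},\qquad c_p=\csc\frac{\pi}{p}.$$

Our main result is that all complex $n\times n$ matrices $X,Y$ satisfy

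$$\big\||X|-|Y|\big\|_p\le a_p\|X-Y\|_p,\qquad 
\big\||X|-|Y|\big\|_\infty\le\Big(\frac1n\sum_{j=1}^n\cot\frac{(2j-1)\pi}{4n}\Big)\|X-Y\|_\infty .$$

The first constant is the best one independent of $n$, and the second is best for each $n$. We also show that $b_p$ and $c_p$ are the best constants for $|\cdot|$ and $P_K$ that hold in all Euclidean Jordan algebras.

The central step is the inequality $\|T\|_p\le a_p\|\operatorname{Re}T\|_p$ for matrices with real spectrum. Its scalar model is due to Verbitsky [24] and Essén [8], and the matrix version appears to be new. The closest earlier work is that of Long [18], who recently obtained the sharp noncommutative Hilbert and Riesz inequalities. These are the source of $b_p$ and $c_p$. The forms we need, Theorem 3.1(b) and Proposition 3.5, are proved here for completeness only. We also use Heinävaara's tracial joint spectral measure [12]. That measure describes real combinations of $\operatorname{Re}T$ and $\operatorname{Im}T$, whereas we need the singular values of the nonnormal matrix $T$. We reach them by three different arguments, for $p<2$, $p\ge4$ and $2<p<4$.

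Section 2 collects the tools and expresses the Jacobian of the absolute value as an average of triangular operators. Section 3 proves the inequalities for matrices with real spectrum. Section 4 determines the Lipschitz constants. Section 5 treats smoothing functions and the SCCP.

We write $\mathbb M_n$, $\mathbb H_n$ and $\mathbb S^n$ for the complex, Hermitian and real symmetric matrices of order $n$. The norm $\|X\|_p$ is the $\ell_p$-norm of the singular values $\sigma_1(X)\ge\dots\ge\sigma_n(X)$. We set $\operatorname{Re}X=(X+X^*)/2$ and $\operatorname{Im}X=(X-X^*)/2i$. The entrywise product is $\odot$. A scalar added to a matrix stands for that multiple of the identity, and $\operatorname{avg}$ denotes the mean over $\gamma\in[0,2\pi]$.

## 2 Preliminaries

### 2.1 Euclidean Jordan algebras and spectral norms

We refer to [9] for Euclidean Jordan algebras. We use the trace inner product and denote the identity element by $e$. Each $x\in\mathcal J$ has a spectral decomposition $x=\sum_j\lambda_j(x)e_j$ in a Jordan frame. The *spectral $p$-norm* $\|x\|_p$ is the $\ell_p$-norm of the eigenvalues. The *Löwner operator* of $g:\mathbb R\to\mathbb R$ is $G(x)=\sum_jg(\lambda_j(x))e_j$; see [23]. The functions $|t|$ and $t_+=\max\{t,0\}$ give $|x|$ and $P_K(x)$.

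**Lemma 2.1** *Let $1\le p<\infty$. If the Löwner operator of $g$ is $C$-Lipschitz in $\|\cdot\|_p$ on every $\mathbb H_n$, then it is so on every Euclidean Jordan algebra.*

**Proof.** Given $x,y$, the subalgebra generated by $e,x,y$ contains $G(x)$ and $G(y)$. It is special by the Shirshov-Cohn theorem [11]. Hence each of its simple ideals has a unital embedding in some $\mathbb H_n$. Let $\pi_k$ be the resulting homomorphisms, which commute with Löwner operators. On a simple ideal, the trace of $\mathcal J$ is a positive multiple $m_k$ of the matrix trace [9, Proposition III.4.1]. Thus $\|h\|_p^p=\sum_km_k\|\pi_kh\|_p^p$ on the subalgebra, and the inequality follows by summation. □

We quote two results. The first is Theorem 1.4 in the arXiv version of [12], applied to $|t|^p$.

**Theorem 2.2** *(Heinävaara) For $A,B\in\mathbb H_n$ and $p>0$, there is a positive measure $\nu$ on $\mathbb R^2$ such that*

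$$\|\alpha A+\beta B\|_p^p=\int|\alpha x+\beta y|^p\,d\nu(x,y)\qquad\text{for all }\alpha,\beta\in\mathbb R.$$

The second concerns trigonometric polynomials $f$ on the unit circle and is used only for lower bounds. Let $f_+$ be the part of $f$ with nonnegative frequencies.

**Theorem 2.3** *([8, 24], [21], [13]) Let $1<p<\infty$. Over nonzero $f=f_+$ with real constant term,*

$$\sup\frac{\|f\|_{L^p}}{\|\operatorname{Re}f\|_{L^p}}=a_p,\qquad \sup\frac{\|\operatorname{Im}f\|_{L^p}}{\|\operatorname{Re}f\|_{L^p}}=b_p.$$

*Over all nonzero $f$, one has $\sup\|f_+\|_{L^p}/\|f\|_{L^p}=c_p$.*

We also need a weighted form of Hölder's inequality.

**Lemma 2.4** *For $A\in\mathbb M_n$, $\rho_1,\dots,\rho_n\ge0$ and $2<p<\infty$,*

$$\sum_{i,j}|A_{ij}|^2\Big(\frac{\rho_i+\rho_j}2\Big)^{1-2/p}\le\|A\|_p^2\Big(\sum_i\rho_i\Big)^{1-2/p}.$$

**Proof.** By continuity assume all $\rho_i>0$. For $p=2$ there is equality. For $p=\infty$ the inequality holds because each row and column of $A$ has length at most $\|A\|_\infty$. Complex interpolation of Schatten classes and of weighted $\ell_2$-spaces [2] gives the intermediate cases. □

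### 2.2 Jacobian of the absolute value

Let $\mathcal T_n$ be the set of upper triangular matrices with real diagonal. Let $\Delta$ have entries $1$ above, $\frac12$ on, and $0$ below the diagonal. For $A\in\mathbb H_n$, the unique $T\in\mathcal T_n$ with $\operatorname{Re}T=A$ is $2\Delta\odot A$.

Call $u\in\mathbb R^n$ *admissible* if $u_i+u_j\ne0$ for all $i,j$, and put $S_u=[\operatorname{sgn}(u_i+u_j)]$. The next proposition reduces our problems to linear ones without loss in the constants. The patterns $S_u$ correspond to the zero-one matrices that describe the Clarke generalized Jacobian of $P_K$ in [19, 16].

**Proposition 2.5** *Let $1\le p\le\infty$, and measure Lipschitz constants in $\|\cdot\|_p$.*

*(i) The Lipschitz constant of $X\mapsto|X|$ on $\mathbb M_n$ is the maximum of $\|T\|_{p'}/\|\operatorname{Re}T\|_{p'}$ over nonzero $T\in\mathcal T_n$.*

*(ii) For $\alpha\in\mathbb R$, the Lipschitz constant of $Z\mapsto|Z|+\alpha Z$ on $\mathbb H_n$ (respectively, $\mathbb S^n$) is the maximum over admissible $u$ of the norm of $H\mapsto S_u\odot H+\alpha H$ on that space.*

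**Proof.** The maps are continuous, and smooth at invertible matrices. A segment with an invertible endpoint contains only finitely many singular matrices. So each Lipschitz constant is the supremum of the norms of the derivatives at invertible points. By unitary invariance, it suffices to consider $X=\operatorname{Diag}(\sigma_i)$ with $\sigma_i>0$ and $Z=\operatorname{Diag}(\lambda_i)$ with $\lambda_i\ne0$.

Let $\xi_1,\dots,\xi_n$ be independent standard exponential random variables. For $a,b>0$ and $i\ne j$,

$$\Pr(a/\xi_i>b/\xi_j)=\frac a{a+b}. \tag{2.1}$$

(i) Differentiating $|X|^2=X^*X$ shows that the derivative in the direction $H$ has entries

$$\frac{\sigma_iH_{ij}+\sigma_j\overline{H_{ji}}}{\sigma_i+\sigma_j}.$$

Let $\mathcal D(H)=2\operatorname{Re}(\Delta\odot H)$. By (2.1), the derivative is the expectation of the operator obtained from $\mathcal D$ by ordering the indices according to decreasing $\sigma_i/\xi_i$. Its norm is therefore at most $\|\mathcal D\|$. For $\sigma_i=N^{-i}$ and $N\to\infty$ it converges to $\mathcal D$. Hence the Lipschitz constant equals $\|\mathcal D\|$. Finally, for the pairing $\operatorname{Re}\operatorname{tr}(X^*Y)$, the adjoint of $\mathcal D:\mathbb M_n\to\mathbb H_n$ is $A\mapsto2\Delta\odot A$.

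(ii) The derivative of $|\cdot|$ multiplies $H_{ij}$ by

$$\frac{\lambda_i+\lambda_j}{|\lambda_i|+|\lambda_j|}=\mathbb E\operatorname{sgn}\Big(\frac{\lambda_i}{\xi_i}+\frac{\lambda_j}{\xi_j}\Big),$$

again by (2.1). This matrix is a convex combination of the $S_u$. Conversely, it tends to $S_u$ when $\lambda_i=\operatorname{sgn}(u_i)N^{|u_i|}$ and $N\to\infty$. □

## 3 Matrices with Real Spectrum

This section is devoted to the following theorem.

**Theorem 3.1** *Let $1<p<\infty$, and let $T=A+iB$, with $A,B\in\mathbb H_n$, have only real eigenvalues. Then*

*(a) $\|T\|_p\le a_p\|A\|_p$;*

*(b) $\|B\|_p\le b_p\|A\|_p$.*

For $p=2$, both parts follow from $\|A\|_2^2-\|B\|_2^2=\operatorname{Re}\operatorname{tr}T^2\ge0$. The other exponents are treated in Sections 3.1-3.3.

### 3.1 The case $1<p<2$

We first compare the singular values of an arbitrary matrix with its Hermitian parts.

**Lemma 3.2** *For every $T\in\mathbb M_n$ and $0<p<2$,*

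$$\|T\|_p^p\,\operatorname{avg}|\sin\gamma|^p\le\operatorname{avg}\|\operatorname{Im}(e^{i\gamma}T)\|_p^p .$$

**Proof.** Fix $t>0$. Brouwer's theorem on the set $\{X:t\preceq X\preceq t+TT^*/t\}$ gives a solution of $X=t+TX^{-1}T^*$. For $\omega=e^{i\gamma}$,

$$(X+\omega T)X^{-1}(X-\omega T)^*=t+2i\operatorname{Im}(\omega T).$$

The functions $\omega\mapsto\log|\det(X\pm\omega T)|$ are subharmonic, so

$$\log\det X\le\operatorname{avg}\log\big|\det\big(t+2i\operatorname{Im}(e^{i\gamma}T)\big)\big|. \tag{3.1}$$

Let $x_1\ge\dots\ge x_n$ be the eigenvalues of $X$. Polar decomposition of $TX^{-1/2}$ gives $T=(X-t)^{1/2}UX^{1/2}$ with $U$ unitary. By Horn's inequality [3],

$$\prod_{j\le k}\sigma_j(T)\le\prod_{j\le k}\sqrt{x_j(x_j-t)},\qquad k=1,\dots,n.$$

The function

$$f(\sigma)=\operatorname{avg}\tfrac12\log(t^2+4\sigma^2\sin^2\gamma)=\log\frac{t+\sqrt{t^2+4\sigma^2}}2$$

is increasing and convex in $\log\sigma$, and $f(\sqrt{x(x-t)})=\log x$. Hence $\sum_jf(\sigma_j(T))\le\log\det X$. Combining this with (3.1) and subtracting $n\log t$, we obtain

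$$\sum_j\operatorname{avg}\log\Big(1+\frac{4\sigma_j(T)^2\sin^2\gamma}{t^2}\Big)\le\operatorname{avg}\operatorname{tr}\log\Big(1+\frac{4(\operatorname{Im}(e^{i\gamma}T))^2}{t^2}\Big).$$

Now integrate against $t^{p-1}dt$. Since $\int_0^\infty\log(1+4a^2/t^2)t^{p-1}dt$ is a finite positive multiple of $|a|^p$, the lemma follows. □

The next lemma uses the subharmonic function of the scalar theory [21, 8].

**Lemma 3.3** *Let $1<p<2$, let $T=A+iB$ have real spectrum, and let $\nu$ be as in Theorem 2.2. Then*

$$\int(x^2+y^2)^{p/2}d\nu\le a_p^p\|A\|_p^p .$$

**Proof.** For $z=re^{i\gamma}$ with $|\gamma|\le\pi$, put

$$\varphi(z)=r^p\cos\Big(p\big(\tfrac\pi2-|\gamma|\big)\Big)=\frac p\pi\sin\frac{\pi p}2\int_0^\infty\log\Big|1-\frac{z^2}{t^2}\Big|\,t^{p-1}dt .$$

This function is harmonic off the real axis. It satisfies $\varphi(az)=|a|^p\varphi(z)$ for real $a$, and $|\varphi(z)-\varphi(w)|\le C(|z|+|w|)^{p-1}|z-w|$. On the closed upper half-plane, consider the continuous function

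$$v(\tau)=\sum_j\varphi\big(\lambda_j(B-\tau A)\big)-\int\varphi(y-\tau x)\,d\nu(x,y).$$

The sum is a positive mixture of the functions $\log|\det(1-(B-\tau A)^2/t^2)|$, and so is subharmonic. The integral is harmonic for $\operatorname{Im}\tau>0$. By Theorem 2.2, $v=0$ on the real axis.

The matrix $-\tau A$ is normal. By the Bauer-Fike theorem and continuity of eigenvalues, its eigenvalues can be matched with those of $B-\tau A$ within distance $2n\|B\|_\infty$. Thus both terms of $v$ equal $\varphi(\tau)\|A\|_p^p+O(|\tau|^{p-1})$ as $|\tau|\to\infty$, and $v(\tau)=o(|\tau|)$. The Phragmén-Lindelöf principle gives $v(i)\le0$. Since $B-iA=-iT$,

$$\int\varphi(y-ix)\,d\nu\ge\sum_j|\lambda_j(T)|^p\ge0. \tag{3.2}$$

Let $\theta=\pi/2p$, so that $a_p=\sec\theta$. On $(0,\pi/2)$, the derivative of $(1+\tan\theta\cos p\gamma)/\cos^p\gamma$ has the sign of $\sin\gamma-\tan\theta\sin((p-1)\gamma)$. The ratio $\sin((p-1)\gamma)/\sin\gamma$ increases and equals $\cot\theta$ at $\gamma=\theta$. Hence the quotient is largest at $\theta$, where it equals $a_p^p$. By symmetry and homogeneity,

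$$(x^2+y^2)^{p/2}\le a_p^p|x|^p-\tan\theta\;\varphi(y-ix)\qquad\text{for all }x,y\in\mathbb R.$$

Integrate this inequality and use (3.2). □

**Proof of Theorem 3.1(a) for $p<2$, and of (b).** Let $p<2$. By Theorem 2.2,

$$\operatorname{avg}\|A\sin\gamma+B\cos\gamma\|_p^p=\operatorname{avg}|\sin\gamma|^p\int(x^2+y^2)^{p/2}d\nu .$$

Lemmas 3.2 and 3.3 now give (a). The reverse Minkowski inequality with exponent $p/2<1$ gives

$$\|A\|_p^2+\|B\|_p^2\le\Big(\int(x^2+y^2)^{p/2}d\nu\Big)^{2/p}\le a_p^2\|A\|_p^2,$$

which is (b).

For $p>2$, Schur's theorem lets us assume $T\in\mathcal T_n$. The map $A\mapsto\operatorname{Im}(2\Delta\odot A)$ is skew-adjoint on $\mathbb H_n$. Its norms for $p$ and $p'$ therefore agree, which proves (b) for all $p$. □

### 3.2 The case $p\ge4$

We first show that, for every $p>2$, it suffices to prove (a) for nilpotent matrices. Let $T=N+D\in\mathcal T_n$, where $D$ is the diagonal part. Let $w\in\mathbb R^m$ have all entries $m^{-1/2}$, and set

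$$T_m=N\otimes ww^*+D\otimes(2\Delta\odot ww^*).$$

Then $\operatorname{Re}T_m=A\otimes ww^*$ has $p$-norm $\|A\|_p$. Also $T=(I\otimes w)^*T_m(I\otimes w)$, so $\|T\|_p\le\|T_m\|_p$. The matrix $T_m$ is triangular, and its diagonal part has norm $m^{1/p-1}\|D\|_p\to0$. Applying (a) to its strictly triangular part and letting $m\to\infty$ gives (a) for $T$.

For $p\ge4$ we square $T$, as in the doubling argument of Cotlar and of Gohberg and Krein [10]. A $2\times2$ dilation absorbs the commutator of $A$ and $B$.

**Proof of Theorem 3.1(a) for $p\ge4$.** Let $T$ be nilpotent, $s=p/2$, $\theta=\pi/2p$ and $C=i(BA-AB)$. The matrix

$$W=\begin{pmatrix}T^2&2C\\0&(T^*)^2\end{pmatrix}$$

is nilpotent, and

$$\operatorname{Re}W=\begin{pmatrix}A^2-B^2&C\\C&A^2-B^2\end{pmatrix},\qquad
\operatorname{Im}W=\begin{pmatrix}AB+BA&-iC\\iC&-AB-BA\end{pmatrix}.$$

Conjugate by the unitary matrix $2^{-1/2}\begin{pmatrix}I&I\\I&-I\end{pmatrix}$. Since $TT^*=A^2+B^2+C$ and $T^*T=A^2+B^2-C$, these two matrices become

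$$\begin{pmatrix}2A^2-T^*T&0\\0&2A^2-TT^*\end{pmatrix},\qquad\begin{pmatrix}0&2AB\\2BA&0\end{pmatrix}.$$

Each diagonal block of the first has $s$-norm at least $\|T\|_p^2-2\|A\|_p^2$. Apply (b) to $iW$ with exponent $s\ge2$, then Hölder's inequality, then (b) to $T$. This gives

$$\|T\|_p^2-2\|A\|_p^2\le2\cot2\theta\,\|AB\|_s\le2\cot2\theta\cot\theta\,\|A\|_p^2 .$$

Since $2+2\cot2\theta\cot\theta=\csc^2\theta$, part (a) follows. □

### 3.3 The case $2<p<4$

Here $s=p/2\in(1,2)$ and $\theta=\pi/2p$, so $2s\theta=\pi/2$. Put $\kappa=\pi/\sin(\pi(s-1))$. For $z\notin(-\infty,0)$ one has the standard integrals

$$\int_0^\infty\Big(\frac1t-\frac1{t+z}\Big)t^{s-1}dt=\kappa z^{s-1},\qquad
\int_0^\infty\Big(\frac zt-\log\big(1+\tfrac zt\big)\Big)t^{s-1}dt=\frac\kappa sz^s. \tag{3.3}$$

Let $E_t(x)=|t+xe^{2i\theta}|^2=(t+x)^2-4tx\sin^2\theta$. Taking $z=xe^{\pm2i\theta}$ with $x>0$ in (3.3), we get

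$$\begin{aligned}
&\int_0^\infty\Big(\log\frac{E_t(x)}{t^2}-\frac{2x\cos2\theta}t\Big)t^{s-1}dt=0,\\
&\int_0^\infty\Big(\frac1t-\frac t{E_t(x)}\Big)t^{s-1}dt=\frac{\kappa x^{s-1}}{\sin2\theta},\qquad
\int_0^\infty\frac{t^{s-1}dt}{E_t(x)}=\kappa x^{s-2}\cot2\theta .
\end{aligned} \tag{3.4}$$

The first two formulas also hold for $x=0$. For $x,y\ge0$ define

$$k(x,y)=\frac{\sin2\theta}\kappa\int_0^\infty\Big(\frac1t-\frac{t(t+x)}{E_t(x)(t+y)}\Big)t^{s-1}dt .$$

**Lemma 3.4** *For all $x,y\ge0$,*

$$\frac{k(x,y)+k(y,x)}2\le\Big(\frac{x^s+y^s}2\Big)^{1-1/s}.$$

**Proof.** The case $x=y=0$ is trivial. Otherwise let $D=x^2-2xy\cos2\theta+y^2>0$. In the partial fraction expansion of $t(t+x)/(E_t(x)(t+y))$, the coefficient of $1/(t+y)$ is $y(y-x)/D$. The coefficient of $1/(t+xe^{2i\theta})$ is

$$-\frac{xe^{3i\theta}}{2\cos\theta\,(y-xe^{2i\theta})},$$

and the third term is the complex conjugate. The three coefficients sum to $1$. From (3.3) and $e^{2i\theta(s-1)}=ie^{-2i\theta}$, we obtain, with $\tau=\tan\theta$,

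$$k(x,y)=\sin2\theta\;\frac{y^s(y-x)+\tau x^s(x+y)}D .$$

By homogeneity and symmetry of the assertion, take $x=1+u$ and $y=1-u$ with $0\le u\le1$. Put $m=(x^s+y^s)/2\ge1$ and $d=(x^s-y^s)/2$. Then

$$\frac{k(x,y)+k(y,x)}2=\frac{\tau ud+\tau^2m}{u^2+\tau^2}.$$

Since $m^{1-1/s}\ge1$ and $m^{1/s}\le1+(m-1)/s$, it suffices to prove

$$\tau ud+\tau^2(m-1)/s\le u^2. \tag{3.5}$$

The left side equals

$$\sum_{j\ge0}\Big[\tau\binom s{2j+1}+\frac{\tau^2}s\binom s{2j+2}\Big]u^{2j+2}.$$

For $j\ge1$ we have $0\le\binom s{2j+2}\le-\binom s{2j+1}$. As $\tau<1<s$, these terms are nonpositive. With $\varepsilon=s-1$, it remains to show that $s\tau+\varepsilon\tau^2/2\le1$.

We have $\theta=\pi/4-\delta$ with $\delta=\pi\varepsilon/4s\ge7\varepsilon/9s$. Hence

$$\tau=\frac{1-\tan\delta}{1+\tan\delta}\le\frac{1-\delta}{1+\delta}\le\frac{9+2\varepsilon}{9+16\varepsilon}.$$

Consequently, since $0<\varepsilon<1$,

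$$1-s\tau-\frac{\varepsilon\tau^2}2\ge\frac{\varepsilon(9+88\varepsilon-68\varepsilon^2)}{2(9+16\varepsilon)^2}\ge0.$$

This proves (3.5). □

We shall use the elementary inequality

$$\log\det(GN)\le\operatorname{tr}(GN-I)\qquad\text{for }G,N\succ0. \tag{3.6}$$

**Proof of Theorem 3.1(a) for $2<p<4$.** Let $T$ be nilpotent. Choose an orthonormal basis in which $R=TT^*=\operatorname{Diag}(x_i)$. For $t>0$ put $M=t+R$ and $E=E_t(R)$. The matrices

$$M\pm2\sqrt tA=(\sqrt t\pm T)(\sqrt t\pm T)^*$$

are positive definite and have determinant $t^n$. Therefore

$$N=M-4tAM^{-1}A=(M-2\sqrt tA)M^{-1}(M+2\sqrt tA)$$

is positive definite, with $\det N=t^{2n}/\det M$. Applying (3.6) with $G=ME^{-1}$ gives

$$0\le\operatorname{tr}\log(E/t^2)+4t\sin^2\theta\operatorname{tr}(RE^{-1})-4t\operatorname{tr}(ME^{-1}AM^{-1}A).$$

Since $\operatorname{tr}T^2=0$, we may add $(4\operatorname{tr}A^2-2\operatorname{tr}R)/t=0$. This yields

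$$0\le\operatorname{tr}\Big[\log\frac E{t^2}-\frac{2R\cos2\theta}t\Big]-4\sin^2\theta\operatorname{tr}\Big[R\Big(\frac1t-tE^{-1}\Big)\Big]+4\sum_{i,j}|A_{ij}|^2\Big(\frac1t-\frac{t(t+x_i)}{E_t(x_i)(t+x_j)}\Big).$$

Integrate against $t^{s-1}dt$ and use (3.4). Then use $|A_{ij}|=|A_{ji}|$, Lemma 3.4, and Lemma 2.4 with $\rho_i=x_i^s$. We obtain

$$\sin^2\theta\operatorname{tr}R^s\le\sum_{i,j}|A_{ij}|^2k(x_i,x_j)\le\|A\|_p^2(\operatorname{tr}R^s)^{1-1/s}.$$

As $(\operatorname{tr}R^s)^{1/s}=\|T\|_p^2$, this is (a). Theorem 3.1 is proved. □

### 3.4 Triangular truncation

The same tools give the matrix form of the Hollenbeck-Verbitsky inequality [13]; compare [18].

**Proposition 3.5** *Let $2\le p<\infty$ and $Y,W\in\mathbb M_n$. If $YW^*$ is nilpotent, then $\|Y\|_p\le c_p\|Y+W\|_p$.*

**Proof.** Put $Q=YW^*$, $H=Y+W$ and $s=p/2$. For $p=2$ the claim follows from $\operatorname{tr}Q=0$.

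Let $p\ge4$ and $r=p/(p-2)\in(1,2]$, so that $a_r=c_p$. Choose an orthonormal basis in which $Q$ is strictly upper triangular, and take $T\in\mathcal T_n$ with $\operatorname{Re}T=(YY^*)^{s-1}$. Then $\operatorname{tr}(TQ)=0$. By Theorem 3.1(a),

$$\|Y\|_p^p=\operatorname{Re}\operatorname{tr}(TYH^*)\le\|T\|_r\|Y\|_p\|H\|_p\le c_p\|Y\|_p^{p-1}\|H\|_p .$$

Let $2<p<4$, and use the notation of Section 3.3. Put $c=\cos2\theta$, $R=YY^*+\delta$ with $\delta>0$, and $E=E_t(cR)$. Apply (3.6) to $E^{-1}$ and $(t-Q)(t-Q)^*$. Since $\det(t-Q)=t^n$ and $\operatorname{tr}Q=0$,

$$0\le\operatorname{tr}\Big[\log\frac E{t^2}-\frac{2c^2R}t\Big]+2\operatorname{tr}\Big[\Big(\frac1t-tE^{-1}\Big)(\operatorname{Re}Q+c^2R)\Big]+\operatorname{tr}\big[E^{-1}(QQ^*-c^2R^2)\big].$$

Integration by means of (3.4) gives

$$0\le2\operatorname{tr}(R^{s-1}\operatorname{Re}Q)+\operatorname{tr}(R^{s-2}QQ^*)+c^2\operatorname{tr}R^s .$$

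Because $R+Q=YH^*+\delta$, this implies

$$\sin2\theta\,(\operatorname{tr}R^s)^{1/2}\le\|R^{(s-2)/2}(R+Q)\|_2\le\|Y\|_p^{s-1}\|H\|_p+\sqrt n\,\delta^{s/2}.$$

The last step uses Hölder's inequality and $\sigma_j(R^{(s-2)/2}Y)\le\sigma_j(Y)^{s-1}$. Now let $\delta\to0$. □

## 4 Lipschitz Constants of the Absolute Value

### 4.1 Schatten and spectral norms

We can now prove the main result.

**Theorem 4.1** *Let $1<p<\infty$.*

*(a) For all $n$ and all $X,Y\in\mathbb M_n$, $\ \big\||X|-|Y|\big\|_p\le a_p\|X-Y\|_p$.*

*(b) In every Euclidean Jordan algebra, $\ \big\||x|-|y|\big\|_p\le b_p\|x-y\|_p$.*

*(c) In every Euclidean Jordan algebra, $\ \|P_K(x)-P_K(y)\|_p\le c_p\|x-y\|_p$.*

*No smaller constant is valid in (a) for real matrices of all orders, or in (b) or (c) for all the algebras $\mathbb S^n$.*

**Proof.** Part (a) follows from Proposition 2.5(i) and Theorem 3.1(a), since $a_{p'}=a_p$.

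For (b) and (c), Lemma 2.1 reduces the problem to $\mathbb H_n$, where Proposition 2.5(ii) applies with $\alpha=0$ and $\alpha=1$. Let $u$ be admissible and $H\in\mathbb H_n$. Put

$$Y=\tfrac12(H+S_u\odot H),\qquad W=\tfrac12(H-S_u\odot H).$$

If $(YW^*)_{ik}\ne0$, then $u_i+u_j>0>u_k+u_j$ for some $j$, so $u_i>u_k$. Hence $YW^*$ is nilpotent, and so is $T=\begin{pmatrix}0&Y\\W^*&0\end{pmatrix}$. Theorem 3.1(b) for this $T$ reads $\|Y-W\|_p\le b_p\|Y+W\|_p$, which proves (b). Proposition 3.5 gives $\|Y\|_p\le c_p\|H\|_p$ for $p\ge2$. The map $H\mapsto Y$ is self-adjoint and $c_{p'}=c_p$, so (c) holds for all $p$.

We turn to sharpness. For a trigonometric polynomial $f$, let $T_n(f)=[\hat f(j-i)]$ be its Toeplitz matrix. It differs from the corresponding circulant by a matrix whose rank and norm are bounded in $n$. Hence $n^{-1/p}\|T_n(f)\|_p\to\|f\|_{L^p}$, for normalized measure on the circle.

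If $f=f_+$ has real constant term, then $T_n(f)\in\mathcal T_n$ and $\operatorname{Re}T_n(f)=T_n(\operatorname{Re}f)$. Proposition 2.5(i) and Theorem 2.3, with exponent $p'$, show that $a_p$ is best.

In order $2n$, take $u_i=n+\frac32-i$ and $u_{n+j}=j-n-1$ for $1\le i,j\le n$, and

$$H=\begin{pmatrix}0&T_n(f)\\T_n(f)^*&0\end{pmatrix}.$$

Since $u_i+u_{n+j}=j-i+\frac12$, the upper right blocks of $Y$ and $S_u\odot H$ are $T_n(f_+)$ and $T_n(2f_+-f)$. Thus $c_p$ is best by Theorem 2.3. If $f=\operatorname{Re}h$, where $h=h_+$ has real constant term, then $|2f_+-f|\ge|\operatorname{Im}h|$. Thus $b_p$ is best as well.

Finally, the standard real representation $\mathbb M_n\to\mathbb R^{2n\times2n}$ preserves products and adjoints and multiplies all $p$-norms by $2^{1/p}$. So real matrices suffice in all three cases. □

**Remark 4.1** Part (a) holds for bounded operators $X,Y$ on a separable Hilbert space whenever $X-Y$ is in the Schatten $p$-class. Indeed, take finite-rank orthogonal projections $P_n\uparrow I$. Then $|P_nXP_n|\to|X|$ and $|P_nYP_n|\to|Y|$ strongly, and $\|\cdot\|_p$ is lower semicontinuous under strong convergence.

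### 4.2 The operator norm

In the operator norm the constant can be found for each order. Put

$$\Lambda_n=\frac1n\sum_{j=1}^n\cot\frac{(2j-1)\pi}{4n}=\frac1n\sum_{j=1}^n\csc\frac{(2j-1)\pi}{2n}. \tag{4.1}$$

The sums agree because $\cot(\phi/2)=\csc\phi+\cot\phi$ and the angles $(2j-1)\pi/2n$ are symmetric about $\pi/2$.

**Theorem 4.2** *For every $n$, the Lipschitz constant of $X\mapsto|X|$ in the operator norm equals $\Lambda_n$ on each of $\mathbb M_n$, $\mathbb H_n$ and $\mathbb S^n$.*

**Proof.** We first prove the upper bound on $\mathbb M_n$. By Proposition 2.5(i), we must maximize $\|2\Delta\odot A\|_1$ over Hermitian $A$ with $\|A\|_1\le1$. By convexity, take $A=vv^*$ with $v$ a unit vector. Then $T=2\Delta\odot vv^*$ satisfies $T+T^*=2vv^*$, and its eigenvalues $w_i=|v_i|^2$ sum to $1$.

For large $t$, let $P_\pm=\det(t\pm T)=\prod_i(t\pm w_i)$. Taking determinants in $t\pm T^*=t\mp T\pm2vv^*$ gives

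$$1+2v^*(t-T)^{-1}v=\frac{P_+}{P_-},\qquad 1-2v^*(t+T)^{-1}v=\frac{P_-}{P_+}.$$

Since $t^2+TT^*=t^2-T^2+2Tvv^*$, it follows that

$$\det(t^2+TT^*)=P_+P_-\big(1+v^*(t-T)^{-1}v-v^*(t+T)^{-1}v\big)=\tfrac12(P_+^2+P_-^2). \tag{4.2}$$

The two ends of (4.2) are polynomials, so they agree for all $t$.

The coefficients on the right are sums of products of elementary symmetric polynomials in $w$. By Maclaurin's inequalities, all of them are largest at $w_i=1/n$. As

$$\|T\|_1=\frac1\pi\int_0^\infty\log\det(I+TT^*/t^2)\,dt,$$

the trace norm is also largest there. In that case the zeros of (4.2) solve $\big(\frac{nt+1}{nt-1}\big)^{2n}=-1$. So the singular values of $T$ are $\frac1n\cot\frac{(2j-1)\pi}{4n}$, $j=1,\dots,n$, and $\|T\|_1=\Lambda_n$.

We next prove the lower bound on $\mathbb S^n$. Take $u_i=\frac n2+\frac34-i$. The map $H\mapsto S_u\odot H$ is self-adjoint, so its norms for $p=\infty$ and $p=1$ agree. Testing it on the matrix of ones shows that this norm is at least $\|S_u\|_1/n$.

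Reversing the columns of $S_u$ gives the matrix with $1$ on and above the diagonal and $-1$ below. This skew-circulant matrix is normal, with eigenvalues $\sum_{k=0}^{n-1}\omega^k=2/(1-\omega)$, where $\omega^n=-1$. Their moduli are $\csc\frac{(2j-1)\pi}{2n}$. Hence $\|S_u\|_1/n=\Lambda_n$, and Proposition 2.5(ii) completes the proof. □

**Remark 4.2** The number $\Lambda_n$ is the Lebesgue constant of polynomial interpolation at the $n$ Chebyshev nodes. One has $\Lambda_2=\sqrt2$, $\Lambda_3=5/3$ and $\Lambda_n=\frac2\pi\ln n+O(1)$. For the projection onto the semidefinite cone, Theorem 4.2 places the operator-norm constant between $(\Lambda_n-1)/2$ and $(\Lambda_n+1)/2$. We do not determine its exact value.

## 5 Smoothing Functions and the Natural Residual

Let $g$ be a continuously differentiable convex function with $g(t)\to0$ as $t\to-\infty$ and $g(t)-t\to0$ as $t\to\infty$. Let $G$ be its Löwner operator. As in [5, 15], the *Chen-Mangasarian smoothing* of $P_K$ is $\Pi_\mu(z)=\mu G(z/\mu)$, where $\mu>0$. The constants of Theorem 4.1 are unchanged by smoothing.

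**Proposition 5.1** *Let $1<p<\infty$ and $\mu>0$. In every Euclidean Jordan algebra, $\Pi_\mu$ is $c_p$-Lipschitz and $2\Pi_\mu-I$ is $b_p$-Lipschitz in $\|\cdot\|_p$. For each $g$ and $\mu$, no smaller constants are valid in all algebras. Moreover, if $V=\nabla\Pi_\mu(z)$, or if $V$ lies in the Clarke generalized Jacobian $\partial P_K(z)$, then*

$$\|Vh\|_p\le c_p\|h\|_p,\qquad\|(2V-I)h\|_p\le b_p\|h\|_p\qquad\text{for all }h\in\mathcal J. \tag{5.1}$$

**Proof.** The derivative $g'$ is the distribution function of a probability measure $m$, and $g(t)=\int(t-\tau)_+\,dm(\tau)$. Hence $\Pi_\mu(z)=\int P_K(z-\mu\tau e)\,dm(\tau)$, and the upper bounds follow from Theorem 4.1. They are best because $\Pi_\mu(Nz)/N\to P_K(z)$ as $N\to\infty$. Finally, a Lipschitz bound passes to derivatives, to their limits and to convex combinations of these. This gives (5.1). □

Kong, Sun and Xiu prove nonsingularity of the generalized Newton matrices and level-boundedness of the residual for strongly monotone $F$ [15, Theorems 3.2(b) and 3.3]. We obtain these conclusions under the condition

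$$\big\|(x-\tilde x)-(F(x)-F(\tilde x))\big\|_p\le\rho\,\big\|(x-\tilde x)+(F(x)-F(\tilde x))\big\|_p\qquad\text{for all }x,\tilde x\in\mathcal J. \tag{5.2}$$

For $p=2$, condition (5.2) holds with some $\rho<1$ exactly when $F$ is strongly monotone and Lipschitz.

**Theorem 5.2** *Let $1<p<\infty$. Suppose that $F$ is continuously differentiable and satisfies (5.2) with $0\le\rho<\tan(\pi/2p^*)$. Put $\Gamma=(1+\rho)/(1-\rho b_p)$.*

*(a) Problem (1.1) has a unique solution $\bar x$, and*

$$\|x-\bar x\|_p\le\Gamma\,\|\Phi_{NR}(x,F(x))\|_p\qquad\text{for all }x\in\mathcal J.$$

*In particular, $\|\Phi_{NR}(x,y)\|_2^2+\|F(x)-y\|_2^2$ has bounded level sets.*

*(b) For every $x$ and every $V$ as in Proposition 5.1, the reduced Newton matrix $I-V+VF'(x)$ is invertible, and its inverse has norm at most $\Gamma$ with respect to $\|\cdot\|_p$.*

*The threshold is sharp: for every $\rho>\tan(\pi/2p^*)$, there is an affine map $F$ on some $\mathbb S^n$ that satisfies (5.2) and for which (1.1) has at least two solutions.*

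**Proof.** Put $u=x+F(x)$, $v=x-F(x)$ and $\Phi(x)=\Phi_{NR}(x,F(x))=(u-|v|)/2$. Let $\delta$ denote the difference of the values at two points. By (5.2) and Theorem 4.1(b),

$$2\|\delta\Phi\|_p\ge(1-\rho b_p)\|\delta u\|_p,\qquad2\|\delta x\|_p\le(1+\rho)\|\delta u\|_p .$$

Thus $\|\delta x\|_p\le\Gamma\|\delta\Phi\|_p$. So $\Phi$ is injective and has closed range. The range is also open, by invariance of domain. Hence $\Phi$ has exactly one zero, and the error bound follows. Level-boundedness follows from $\|\Phi(x)\|_2\le\|\Phi_{NR}(x,y)\|_2+\|F(x)-y\|_2$ and the continuity of $F$. This proves (a).

For (b), let $L=F'(x)$. Condition (5.2) gives $\|h-Lh\|_p\le\rho\|h+Lh\|_p$, and

$$2(I-V+VL)h=(h+Lh)-(2V-I)(h-Lh).$$

The same two estimates, now with (5.1), give $\|h\|_p\le\Gamma\|(I-V+VL)h\|_p$.

It remains to prove sharpness. For $p=2$, take $F=0$. For $p\ne2$, we may assume $1/b_p<\rho<1$. By Theorem 4.1, some $\mathbb S^n$ contains $v_1\ne v_2$ with $\|v_1-v_2\|_p\le\rho\|d\|_p$, where $d=|v_1|-|v_2|$. The Hahn-Banach theorem gives a rank-one operator $C$ of norm at most $\rho$ with $Cd=v_1-v_2$. Let $L=(I-C)(I+C)^{-1}$, so that $I-L=C(I+L)$.

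Set $x_k=P_K(v_k)$ and $y_k=P_K(-v_k)$. Then $x_1-x_2=\frac12(I+C)d\ne0$ and $y_1-y_2=\frac12(I-C)d=L(x_1-x_2)$. Therefore $F(x)=L(x-x_1)+y_1$ satisfies (5.2), and both $x_1$ and $x_2$ solve (1.1). □

**Remark 5.1** For $p\ne2$, Theorem 5.2 covers nonmonotone maps. Let $p>2$ and $0<\rho<\tan(\pi/2p)$. Let $\mathcal J$ have rank $r$, and let $e_1$ be a primitive idempotent. The operator $Ch=\rho r^{-1/p}\langle e_1,h\rangle e$ has norm $\rho$ with respect to $\|\cdot\|_p$, and Euclidean norm $\rho r^{1/2-1/p}$. So $(I-C)(I+C)^{-1}$ satisfies (5.2), but it is not monotone when $r$ is large. For $p<2$, use the adjoint of the operator built for $p'$.
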